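# Tight Bounds for Decentralized Continuous Greedy with and without Gradient Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie et al. (2019) brought gradient tracking to decentralized monotone DR-submodular maximization. Their method, DeGTFW, reaches $(1-1/e)\mathrm{OPT}-\epsilon$ in $O(1/\epsilon)$ rounds, against the $O(1/\epsilon^2)$ known for Decentralized Continuous Greedy (DCG). We determine the worst-case complexity of both methods in $\epsilon$ and the spectral gap $\delta$, for smooth Lipschitz objectives and one gossip step per iteration.

A two-node example shows that DeGTFW needs $\Theta(1/(\epsilon\delta^2))$ rounds. On a fixed network, DCG needs only $\Theta(1/(\epsilon\delta))$ once its averaging parameter is set to the reciprocal of the number of iterations. Over fixed networks that may be directed, this is optimal among gradient-span methods with a worst-case linear oracle. On time-varying networks, DCG needs $\Theta(1/(\epsilon^2\delta))$ rounds with the best constant parameter. In the worst case, therefore, DeGTFW improves on DCG only when the network varies and $\epsilon\lesssim\delta$.

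## 1 Introduction

Continuous DR-submodular functions model diminishing returns in budget allocation, recommendation and data summarization. When the data are spread over a network of $n$ nodes, the task is to solve

$$\max_{x\in\mathcal C}\ F(x)=\frac1n\sum_{i=1}^nF_i(x),$$

where node $i$ knows only $F_i$ and communicates only with its neighbors.

Two projection-free methods are standard. DCG (Mokhtari et al., 2018) moves according to a running average of gossiped gradients, with weight $\alpha$ on the newest one. A large $\alpha$ biases a node toward its own objective, while a small $\alpha$ makes the average stale. Balancing these errors over $T$ iterations gives $\alpha=T^{-1/2}$ and $O(1/(\epsilon^2\delta^2))$ rounds. DeGTFW (Xie et al., 2019) avoids the compromise by tracking the global gradient, and its analysis gives $O(1/(\epsilon\delta^2))$ rounds.

We ask how far this guarantee can be improved, and how much of it is due to tracking. Our contributions are the following.

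- **The bound for DeGTFW is tight.** The factor $\delta^{-2}$ occurs on a fixed symmetric network with two nodes and three variables (Theorem 3).
- **Fixed networks do not need tracking.** The staleness term in the analysis of DCG is unnecessary for $\alpha\ge1/T$. With $\alpha=1/T$, DCG takes $O(1/(\epsilon\delta))$ rounds. Under bounded variance, it also matches the $\epsilon^{-3}$ sample bound of the stochastic tracking method DeSGTFW (Theorem 1).
- **No other linear tracker improves on this.** Methods that feed linear combinations of gradients to a worst-case linear oracle need $\Omega(1/(\epsilon\delta))$ rounds on some directed networks. On some undirected networks they need $\Omega(1/(\epsilon\sqrt\delta))$ (Theorem 5).
- **On time-varying networks, the square is real.** For every constant $\alpha$, a periodic two-node network forces DCG to take $\Omega(1/(\epsilon^2\delta))$ rounds (Theorem 4).

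| Method | Earlier bound (fixed network) | Fixed network | Time-varying network |
|---|---|---|---|
| DCG, best constant $\alpha$ | $O(\epsilon^{-2}\delta^{-2})$ | $\Theta(\epsilon^{-1}\delta^{-1})$ | $\Theta(\epsilon^{-2}\delta^{-1})$ |
| DeGTFW | $O(\epsilon^{-1}\delta^{-2})$ | $\Theta(\epsilon^{-1}\delta^{-2})$ | $\Theta(\epsilon^{-1}\delta^{-2})$ |

*Table 1: Worst-case rounds for the average output, with exact gradients, bounded problem constants, $\delta\le1/32$ and $\epsilon$ below an absolute constant. The $\Theta$ entries hold whether or not the mixing matrices must be symmetric.*

## 2 Related Work

**DR-submodular maximization.** Bian et al. (2017) proved the centralized $O(1/\epsilon)$ rate. After DCG and DeGTFW, Gao et al. (2021) combined tracking with variance reduction. They kept $O(1/\epsilon)$ rounds and lowered the sample count to $O(1/\epsilon^2)$, assuming smoothness of the sampled gradients, which we do not. Much later work concerns online regret; see Wan et al. (2026). We know of no earlier matching lower bounds for DCG or DeGTFW, and no $O(1/\epsilon)$ bound for DCG.

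**Gradient tracking.** Nedić et al. (2017) analyzed tracking on time-varying graphs, and Wai et al. (2017) combined it with Frank–Wolfe steps. For unconstrained gradient methods, Koloskova et al. (2021) isolated the role of negative eigenvalues, and Tian et al. (2026) found exact worst-case rates under strong convexity.

The closest result to Theorem 3 is by Alghunaim et al. (2026), who use the same two-node matrix to show that tracking amplifies stochastic noise. Our example has no noise. Its oscillation sustains itself through the linear oracle and lowers the objective value.

**Borrowed ideas.** Lemma 2 is a lagged form of the be-the-leader inequality (Kalai and Vempala, 2005). Averaged gradients are known to preserve the Frank–Wolfe rate in centralized convex problems (Lan, 2013; Li et al., 2021). The gossip recursion of DCG resembles distributed dual averaging (Duchi et al., 2012).

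Our hard objectives perturb the classical tight example for the greedy algorithm, in a product form also used by Li et al. (2020). Theorem 5 combines the sparsity argument of Jaggi (2013) and Lan (2013) with the odd–even splitting of Arjevani and Shamir (2015) and Scaman et al. (2017). Lower bounds on digraphs for nonconvex minimization appear in Liang et al. (2023).

## 3 Preliminaries

Let $\mathcal X=\{x:0\le x\le u\}$ be a box. A differentiable function on $\mathcal X$ is *monotone and DR-submodular* if its gradient is nonnegative and nonincreasing in the coordinatewise order. Let $x^*$ maximize $F$ on $\mathcal C$, and define

$$\operatorname{gap}(x)=(1-1/e)F(x^*)-F(x).$$

For vectors $x_1,\dots,x_n$, we write $\bar x$ for their mean and $x_{\rm cat}$ for their concatenation, and put $\|x_{\rm cat}\|_n^2=\frac1n\sum_i\|x_i\|^2$. An $n\times n$ matrix acts blockwise on a concatenation. Let $J=\frac1n\mathbf 1\mathbf 1^\top$. We will use

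$$\sum_{k=0}^{t-1}\rho^k\ \ge\ \frac{t}{1+t(1-\rho)}\qquad(0\le\rho\le1),\tag{1}$$

which follows from $\rho^t\le e^{-t(1-\rho)}\le 1/(1+t(1-\rho))$.

## 4 Algorithms

Let $W_t$ be the mixing matrix of round $t$. Node $i$ hears node $j$ only if $(W_t)_{ij}>0$. Both methods start from $x_i^{(1)}=0$ and, for $t=1,\dots,T$, perform

$$v_i^{(t)}\in\arg\max_{v\in\mathcal C}\langle d_i^{(t)},v\rangle,\qquad x_{\rm cat}^{(t+1)}=W_tx_{\rm cat}^{(t)}+\frac1Tv_{\rm cat}^{(t)}.\tag{2}$$

Put $g_i^{(t)}=\nabla F_i(x_i^{(t)})$, with $g_i^{(t)}=d_i^{(t)}=0$ for $t\le0$. The directions are

$$\text{DCG:}\qquad d_{\rm cat}^{(t)}=(1-\alpha)W_td_{\rm cat}^{(t-1)}+\alpha g_{\rm cat}^{(t)},$$

$$\text{DeGTFW:}\qquad d_{\rm cat}^{(t)}=W_t\big(d_{\rm cat}^{(t-1)}+g_{\rm cat}^{(t)}-g_{\rm cat}^{(t-1)}\big).$$

Each iteration takes one round. Both methods belong to the following class.

**Definition 1 (gradient-span method).** Each node keeps a set of points, initially $\{0\}$, and a set of gradients, initially empty. Before and after each round, it may repeat two operations any finite number of times:

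- add its local gradient at a convex combination of its points;
- add the point that the linear maximization oracle returns for a linear combination of its gradients.

In a round, it receives both sets from every node it hears. It outputs a convex combination of its points. All coefficients may be adaptive and random.

## 5 Convergence Analysis

**Assumption 1.** Each $W_t$ is nonnegative and doubly stochastic, with $\|W_t-J\|\le\beta=1-\delta<1$. The network is *fixed* if $W_t=W$ for all $t$.

**Assumption 2.** The set $\mathcal C\subseteq\mathcal X$ is compact and convex. Its diameter is at most $D$, and its points have norm at most $R$.

**Assumption 3.** Each $F_i$ is nonnegative, monotone, DR-submodular and $L$-smooth on $\mathcal X$, with $\|\nabla F_i\|\le G$.

The first lemma collects standard facts, essentially those of Mokhtari et al. (2018) and Xie et al. (2019).

**Lemma 1.** *Under Assumptions 1–3, for arbitrary $v_i^{(t)}\in\mathcal C$, the iterates in (2) lie in $\mathcal X$, and $x_i^{(T+1)}\in\mathcal C$. Moreover,*

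$$\|(I-J)x_{\rm cat}^{(t)}\|_n\le\frac R{T\delta},\qquad \|x_i^{(t)}-\bar x^{(t)}\|\le\frac{(3+\ln n)R}{T\delta},$$

*and, with $\omega=1-1/T$,*

$$\operatorname{gap}(\bar x^{(T+1)})\le\frac{LR^2}{2T}+\frac1T\sum_{t=1}^T\omega^{T-t}\langle\nabla F(\bar x^{(t)}),x^*-\bar v^{(t)}\rangle.\tag{3}$$

Earlier analyses bound each term of (3) by the distance from $d_i^{(t)}$ to the global gradient. For DCG with $\alpha=1/T$, that distance can be of constant order. We use a difference of two directions instead. Let $a=1-\alpha$ and $N_t=\sum_{k=0}^{t-1}a^k$. For an integer $K\ge1$, define

$$\hat g_i^{(t)}=\frac{d_i^{(t)}-a^Kd_i^{(t-K)}}{\alpha N_{\min\{t,K\}}}.$$

DCG never computes this vector. Its choices nevertheless do at least as well against it as $x^*$ does, in a weighted sum.

**Lemma 2.** *If $1/T\le\alpha\le1$, then for every node $i$ and every $K$,*

$$\sum_{t=1}^T\omega^{T-t}\langle\hat g_i^{(t)},v_i^{(t)}-x^*\rangle\ge0.$$

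On a fixed network, the local bias almost cancels in this difference.

**Lemma 3.** *Let Assumptions 1–3 hold, and let the directions be those of DCG along iterates generated by arbitrary $v_i^{(t)}\in\mathcal C$. Take $K\ge1/\delta$, and put*

$$\ell=\frac{LRK}T,\qquad E_t^2=\frac1n\sum_i\|\hat g_i^{(t)}-\nabla F(\bar x^{(t)})\|^2.$$

*On a fixed network,*

$$E_t\le8\ell+\alpha G/\delta+G\beta^{(t-K)_+}.$$

*On any network, $E_t\le2\ell+G$ for $t\le K$, and $E_t\le2\ell+2G/(\delta N_K)$ for $t>K$.*

**Theorem 1.** *Under Assumptions 1–3, DCG has the following guarantees.*

*(a) On a fixed network, for $1/T\le\alpha\le1$,*

$$\operatorname{gap}(\bar x^{(T+1)})\le\frac{LR^2}{2T}+\frac{(16LR+4G)D}{T\delta}+\frac{\alpha GD}{\delta}.$$

*(b) On a fixed network, let $\alpha=1/T$ and $T\ge1/\delta$. Replace each gradient by the mean of $b$ fresh independent unbiased samples, each of variance at most $\sigma^2$. Then (a) holds in expectation with the additional term $6\sigma D\sqrt{\delta/b}$.*

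*(c) On a time-varying network, with exact gradients, $\alpha=1/T$ and $T\ge1/\delta$,*

$$\operatorname{gap}(\bar x^{(T+1)})\le\frac{LR^2}{2T}+\frac{(4LR+6G)D}{\sqrt{T\delta}}.$$

By Lemma 1, each node's own output loses at most a further $(3+\ln n)GR/(T\delta)$. For bounded problem constants, part (b) gives $O(1/(\epsilon\delta))$ rounds and $O(1/(\epsilon\delta)+\sigma^2/\epsilon^3)$ samples per node. The $\epsilon^{-3}$ term has neither a logarithm nor a network factor.

## 6 Lower Bounds

In this section gradients are exact and $0<\delta\le1/32$. An instance is *normalized* if it satisfies Assumptions 2–3 with $L,G,R,D\le4$. Every lower bound on the gap holds at each node's output and at the average output. All feasible sets in our examples are down-closed. In the examples for Theorems 2–4, every linear subproblem has a unique solution.

The examples share one structure. The optimum is the unit vector $e_y$ of a special coordinate $y$, which the algorithm is steered away from.

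**Lemma 4.** *(a) Let $Q\ge0$ be nonincreasing on a unit cube, with $Q(0)=1$. Suppose $\nabla Q$ is nondecreasing, $L_Q$-Lipschitz and bounded in norm by $G_Q$. Then*

$$F_Q(z,y)=1-(1-y)Q(z),\qquad y\in[0,1],$$

*satisfies Assumption 3 with $L=L_Q+G_Q$ and $G^2=1+G_Q^2$. Its maximum is $F_Q(e_y)=1$.*

*(b) For $z\in[0,1]^2$, put $s=z_1+z_2$ and*

$$Q(z)=\eta+(1-\eta)e^{-s}+\varphi(z),\qquad0\le\eta\le1/16.\tag{4}$$

*Suppose $\varphi(0)=0$ and $\nabla\varphi$ is Lipschitz. If $\varphi$ and its first and second partial derivatives are at most $1/8$ in absolute value almost everywhere, then (a) applies with $L\le4$ and $G\le2$.*

We first show that Theorem 1(a) has the right dependence on $T$, $\delta$ and $\alpha$.

**Theorem 2.** *Let $n=2$ and $W=(1-\delta)I+\delta J$. For every $T$ and $\alpha\in(0,1]$, there is a normalized instance in $\mathbb R^3$ on which DCG has gap at least*

$$\frac1{64}\max\Big\{\frac{\alpha}{\alpha+\delta},\ \frac1{2+T\delta}\Big\}.$$

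In particular, the rate of Mokhtari et al. is tight for their choice $\alpha=T^{-1/2}$. We turn to tracking.

**Theorem 3.** *(a) Under Assumptions 1–3, on fixed or time-varying networks, DeGTFW satisfies*

$$\operatorname{gap}(\bar x^{(T+1)})\le\frac{LR^2}{2T}+\frac{GD}{T\delta}+\frac{4LRD}{T\delta^2}.$$

*(b) Let $W$ be nonnegative and doubly stochastic, with $W\theta=-(1-\delta)\theta$ for some $\theta\in\{\pm1\}^n$. For every $T$, there is a normalized instance in $\mathbb R^3$ on which DeGTFW has gap at least*

$$\frac1{1200}\min\Big\{1,\frac1{T\delta^2}\Big\}.$$

Part (a) is the argument of Xie et al., which never needs the network to be fixed. Part (b) applies to the symmetric two-node matrix with diagonal entries $\delta/2$, whose spectral gap is exactly $\delta$. It also applies to the complete bipartite graph $K_{k,k}$, $k\ge63$, with Metropolis weights, where $\delta=2/(k+1)$.

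The next example switches a node's bias on and off in phase with a small ripple in the objective. The bias then no longer cancels.

**Theorem 4.** *There are absolute constants $c_0,C_0>0$ with the following property. For every $T\ge C_0/\delta$ and $\alpha\in(0,1]$, there are a normalized instance in $\mathbb R^3$ and a periodic two-node network, with $W_t\in\{J,(1-\delta)I+\delta J\}$, on which DCG has gap at least $c_0/\sqrt{T\delta}$.*

Finally, we bound what any redesign of the tracker within Definition 1 can achieve.

**Theorem 5.** *For every $T$, there are a fixed directed network satisfying Assumption 1, a normalized instance and a deterministic exact linear oracle such that every gradient-span method has gap at least*

$$\frac1{33(1+12T\delta)}$$

*after $T$ rounds. The same holds for a symmetric $W$, with the bound $1/(33(1+3T\sqrt\delta))$. The dimension of the instance grows with $T$.*

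**Remark.** If $\delta$ is known, one can use several gossip steps per iteration, as in Scaman et al. (2017). With $\lceil1/\delta\rceil$ steps, DeGTFW also takes $O(1/(\epsilon\delta))$ rounds, by Theorem 3(a). On a fixed network, DCG attains this count without inner loops, tracking or a parameter tuned to $\delta$.

For fixed symmetric $W$ and $n\ge2$, a Chebyshev polynomial $p$ of degree $O(\delta^{-1/2}\log n)$ has $p(1)=1$ and $\|p(W)-J\|\le1/n$. Then $p(W)$ is nonnegative and doubly stochastic. DCG with $p(W)$ takes $O(\log n/(\epsilon\sqrt\delta))$ rounds, matching the symmetric case of Theorem 5 up to $\log n$.

## 7 Conclusion

The guarantee of DeGTFW is tight in both accuracy and spectral gap. On fixed networks, DCG with $\alpha=1/T$ improves on it by a factor $1/\delta$. The advantage of tracking over DCG lies in its tolerance of a changing network. Our lower bounds do not cover methods outside Definition 1, such as projected ones, and Theorem 4 does not cover time-dependent $\alpha$.

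## A Proofs

### A.1 Proof of Lemma 1

By convexity and induction, $x_i^{(t)}\in\frac{t-1}T\mathcal C\subseteq\mathcal X$. Unrolling (2) gives

$$(I-J)x_{\rm cat}^{(t)}=\frac1T\sum_{k=0}^{t-2}(\Phi_k-J)v_{\rm cat}^{(t-1-k)},$$

where $\Phi_k$ is a product of $k$ mixing matrices. Since $\|\Phi_k-J\|\le\beta^k$, the first bound follows. Each row of $\Phi_k-J$ has $\ell_1$ norm at most $\min\{2,\sqrt n\beta^k\}$. Splitting the sum at $k=\lceil\ln n/(2\delta)\rceil$ gives the second bound.

Monotonicity and concavity along nonnegative directions give, for $x\in\mathcal X$,

$$\langle\nabla F(x),x^*\rangle\ge\langle\nabla F(x),(x^*-x)_+\rangle\ge F(x\vee x^*)-F(x)\ge F(x^*)-F(x).$$

Since $\bar x^{(t+1)}=\bar x^{(t)}+\bar v^{(t)}/T$, smoothness now yields

$$F(x^*)-F(\bar x^{(t+1)})\le\omega\big(F(x^*)-F(\bar x^{(t)})\big)+\frac1T\langle\nabla F(\bar x^{(t)}),x^*-\bar v^{(t)}\rangle+\frac{LR^2}{2T^2}.$$

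Iterating, and using $\omega^T\le1/e$ and $0\le F(0)\le F(x^*)$, proves (3). ∎

### A.2 Proof of Lemma 2

Drop the index $i$. Let $\Gamma_t=\max_{v\in\mathcal C}\langle d^{(t)},v-x^*\rangle\ge0$, which is zero for $t\le0$. The point $v^{(t)}$ attains $\Gamma_t$ and is a candidate for $\Gamma_{t-K}$. Therefore

$$\langle\hat g^{(t)},v^{(t)}-x^*\rangle\ge\frac{\Gamma_t-a^K\Gamma_{t-K}}{\alpha N_{\min\{t,K\}}}\ge\frac{\Gamma_t-a^K\Gamma_{t-K}}{\alpha N_K}.$$

The last step is an equality for $t\ge K$. For $t<K$, it holds because the numerator is nonnegative.

Multiply by $\omega^{T-t}$ and sum. The coefficient of $\Gamma_t/(\alpha N_K)$ is $\omega^{T-t}$ if $t>T-K$, and $\omega^{T-t-K}(\omega^K-a^K)$ otherwise. Both are nonnegative because $a\le\omega$. ∎

### A.3 Proof of Lemma 3

**The mean.** Double stochasticity gives $\bar d^{(t)}=a\bar d^{(t-1)}+\alpha\bar g^{(t)}$. Hence the mean of the $\hat g_i^{(t)}$ is a convex combination of the vectors $\bar g^{(t-k)}$ with $0\le k<\min\{t,K\}$. By Lemma 1, each is within $LR/(T\delta)+LRk/T\le2\ell$ of $\nabla F(\bar x^{(t)})$. It remains to bound $\|(I-J)\hat g_{\rm cat}^{(t)}\|_n$.

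**Any network.** For $t\le K$, we have $\|\hat g^{(t)}_{\rm cat}\|_n=\|d^{(t)}_{\rm cat}\|_n/(\alpha N_t)\le G$. For $t>K$, apply the bound $\|(I-J)d^{(j)}_{\rm cat}\|_n\le\alpha G\sum_k\beta^k\le\alpha G/\delta$ at $j=t$ and $j=t-K$.

**Fixed network.** Here the same powers of $W$ occur in both directions, so

$$(I-J)\hat g_{\rm cat}^{(t)}=\frac1{N_{\min\{t,K\}}}\sum_{k=0}^{t-1}a^k(W^k-J)\big(g_{\rm cat}^{(t-k)}-a^Kg_{\rm cat}^{(t-k-K)}\big).\tag{5}$$

For $j>K$, Lemma 1 and the identity $1-a^K=\alpha N_K$ give

$$\|g_{\rm cat}^{(j)}-a^Kg_{\rm cat}^{(j-K)}\|_n\le L\Big(\frac{2R}{T\delta}+\frac{KR}T\Big)+\alpha N_KG\le3\ell+\alpha N_KG.$$

Such terms occur only when $t>K$. Grouping indices into blocks of length $K$ shows that

$$\sum_{k\ge0}(a\beta)^k\le\frac{N_K}{1-\beta^K}\le2N_K.$$

This sum is also at most $1/\delta$. Thus the terms with $t-k>K$ contribute at most $6\ell+\alpha G/\delta$ to the norm of (5).

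The other $\min\{t,K\}$ terms have consecutive indices starting at $k=(t-K)_+$, and their parentheses have norm at most $G$. They contribute at most $G\beta^{(t-K)_+}$. ∎

### A.4 Proof of Theorem 1

Average Lemma 2 over the nodes, add it to (3), and apply Cauchy–Schwarz. This gives

$$\operatorname{gap}(\bar x^{(T+1)})\le\frac{LR^2}{2T}+\frac DT\sum_{t=1}^TE_t.\tag{6}$$

**(a)** Take $K=\lceil1/\delta\rceil\le2/\delta$ in Lemma 3, and use $\sum_t\beta^{(t-K)_+}\le K+1/\delta\le2K$.

**(b)** Keep this $K$, which is at most $T$. Inequality (6) holds on every sample path. By linearity, $\hat g^{(t)}_{\rm cat}$ is the sum of an exact-gradient part, to which Lemma 3 applies, and a noise part. Noise terms from different iterations are orthogonal in expectation. By (1), $N_t\ge t/2$ for $t\le T$.

For $t\le K$, the noise part has second moment at most $\sigma^2/(bN_t)\le2\sigma^2/(bt)$. Its expected norms over these $t$ sum to at most $2\sigma\sqrt{2K/b}\le3K\sigma\sqrt{\delta/b}$.

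For $t>K$, the node average of the noise part has expected norm at most $\sigma\sqrt{2/(bK)}$. The disagreement noise from each of $d^{(t)}$ and $d^{(t-K)}$ contributes at most

$$\frac{\sigma}{N_K\sqrt b}\Big(\sum_k\beta^{2k}\Big)^{1/2}\le\frac{2\sigma}{K\sqrt{b\delta}}.$$

The total is at most $6\sigma\sqrt{\delta/b}$. Taking expectations in (6) proves the claim.

**(c)** Take $K=\lceil\sqrt{T/\delta}\rceil$. Then $1/\delta\le K\le T$ and $N_K\ge K/2$. Lemma 3 gives

$$\frac1T\sum_tE_t\le\frac{(2LR+G)K}T+\frac{4G}{\delta K}\le\frac{4LR+6G}{\sqrt{T\delta}}.\qquad∎$$

### A.5 Proof of Lemma 4

The gradient $\nabla F_Q=(-(1-y)\nabla Q,\ Q)$ is nonnegative and nonincreasing, and its squared norm is at most $G_Q^2+1$. Almost everywhere, the Hessian has a diagonal block of norm at most $L_Q$ and an off-diagonal part of norm at most $G_Q$. Also $F_Q\le1=F_Q(e_y)$. This proves (a).

For (b), we have $(1-\eta)e^{-s}\ge\frac{15}{16}e^{-2}>\frac18$. So $Q$ is positive, its first partial derivatives are negative, and its second partial derivatives are positive almost everywhere. Finally, $G_Q\le\frac98\sqrt2$ and $L_Q\le\frac94$. ∎

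In the next three proofs, $\mathcal X=[0,1]^3$ and $\mathcal C=\operatorname{conv}\{0,e_1,e_2,e_y\}$. As long as only $e_1$ and $e_2$ have been chosen, every node has $y=0$ and $s=s_t:=(t-1)/T$ at iteration $t$. We write $r=z_1-z_2$.

### A.6 Proof of Theorem 2

Let $\theta=(-1,1)$, $\zeta=1/16$ and $B_t=\sum_{k=0}^{t-1}(a\beta)^k$. Let $F_i=F_{Q_i}$, where $Q_i$ is given by (4) with

$$\varphi_i=-\theta_i\zeta r,\qquad\eta=\frac{\zeta B_T}{2N_T}.$$

We claim that node $i$ always chooses $e_1$ if $\theta_i=1$, and $e_2$ otherwise. Suppose this holds before iteration $t$. Then node $i$ has $r=\theta_iX_t$ for a common $X_t\ge0$, and

$$g_i^{(t)}=(1-\eta)e^{-s_t}(1,1,1)+(\theta_i\zeta,\ -\theta_i\zeta,\ \eta-\zeta X_t).$$

Since $W\theta=\beta\theta$, the claimed coordinate of $d_i^{(t)}/\alpha$ exceeds the other $z$ coordinate by $2\zeta B_t$. It exceeds the $y$ coordinate by at least $\zeta B_t-\eta N_t$. The ratio $B_t/N_t$ is a weighted mean of $1,\beta,\dots,\beta^{t-1}$, so it is nonincreasing in $t$. Both margins are therefore positive. The directions of DCG are nonnegative, so the claimed vertex also beats $0$. This proves the claim.

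The terms $\varphi_i$ cancel in $F$. Every output, and their average, thus has value $(1-\eta)(1-1/e)$. The gap is at least $\eta/2=B_T/(64N_T)$.

Letting $t\to\infty$ shows that $B_T/N_T\ge\alpha/(1-a\beta)\ge\alpha/(\alpha+\delta)$. If $\alpha\ge1/T$, this is at least $1/(1+T\delta)$. If $\alpha<1/T$, then (1) and $N_T\le T$ give $B_T/N_T\ge1/(2+T\delta)$. ∎

### A.7 Proof of Theorem 3

**(a)** The recursion preserves $\bar d^{(t)}=\bar g^{(t)}$, which is within $LR/(T\delta)$ of $\nabla F(\bar x^{(t)})$. For $t\ge2$, Lemma 1 gives $\|g_{\rm cat}^{(t)}-g_{\rm cat}^{(t-1)}\|_n\le3LR/(T\delta)$. Hence

$$\|(I-J)d_{\rm cat}^{(t)}\|_n\le\beta^tG+\frac{3LR}{T\delta^2}.$$

Now use $\langle d_i^{(t)},v_i^{(t)}-x^*\rangle\ge0$ in (3).

**(b)** Set

$$\zeta=\frac1{48}\min\Big\{1,\frac1{T\delta^2}\Big\},\qquad\kappa=6\zeta T\delta^2\le\frac18,\qquad\eta=\frac95\zeta.$$

Let $Q$ be given by (4) with $\varphi=-\kappa r^2/2$, and let

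$$F_i=F_Q+\zeta(s+\theta_ir).$$

The added term is linear with nonnegative coefficients, so the instance is normalized and $F(x^*)\ge1$. Also $\sum_i\theta_i=0$, because $\mathbf 1^\top W=\mathbf 1^\top$. At $y=0$,

$$\nabla F_i=(1-\eta)e^{-s}(1,1,1)+\big(\zeta,\ \zeta,\ \eta-\kappa r^2/2\big)+(\kappa r+\theta_i\zeta)(1,-1,0).\tag{7}$$

We claim that at iteration $t$, node $i$ chooses $e_1$ if $(-1)^t\theta_i=1$, and $e_2$ otherwise. Suppose this holds before iteration $t$. Since $W\theta=-\beta\theta$, node $i$ then has

$$r=(-1)^{t-1}\theta_iX_t,\qquad X_t=\frac{1-\beta^{t-1}}{T\delta}.$$

The first two vectors in (7) have been the same at all nodes throughout, so the tracker reproduces them exactly. The third contributes $(-1)^t\theta_iY_t(1,-1,0)$ to $d_i^{(t)}$, where

$$Y_1=\beta\zeta,\qquad Y_{k+1}=\beta\big(Y_k+\kappa(X_k+X_{k+1})\big).$$

We show by induction that $Y_k>\frac45\zeta$ for all $k$. Clearly $Y_k\ge\beta^k\zeta$, which suffices while $\beta^k>\frac45$. If $\beta^{k+1}\le\frac45$, then $\beta^k\le\frac56$, so $\kappa X_{k+1}\ge\zeta\delta$. In that case $Y_{k+1}>\beta(\frac45+\delta)\zeta\ge\frac45\zeta$.

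The claimed coordinate of $d_i^{(t)}$ is thus positive. It exceeds the other $z$ coordinate by $2Y_t$, and the $y$ coordinate by at least $\zeta+Y_t-\eta>0$. This proves the claim.

At each output and at their average, $s=1$, $y=0$ and $|r|\le\min\{1,1/(T\delta)\}$. Hence $\kappa r^2/2\le3\zeta\delta$, and

$$\operatorname{gap}\ge\Big(\frac95\Big(1-\frac1e\Big)-1-3\delta\Big)\zeta\ge\frac\zeta{25}.\qquad∎$$

### A.8 Proof of Theorem 4

Let $\tau=1/\delta$. Choose an even integer $P\in[\sqrt{T\tau},2\sqrt{T\tau}]$ and put $h=P/T$. Then

$$\tau/T\le h^2\le4\tau/T,\qquad h/4\le\tau/P\le h.\tag{8}$$

We will fix small absolute constants $\zeta$ and $c_1$. We then take $C_0$ large, which makes $h$ as small as needed. The letter $C$ denotes absolute constants that do not depend on these choices.

If $\alpha>c_1/P$, then $\alpha/(\alpha+\delta)\ge\frac12\min\{1,\alpha\tau\}\ge c_1h/8$, and Theorem 2 proves the claim. Assume from now on that $\alpha\le c_1/P$. In particular, $\alpha\le\delta$.

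**The network.** Write $t=jP+k$ with $1\le k\le P$. Call round $t$ *slow* if $k\le P/2$, and *fast* otherwise. Let $W_t=\lambda_tI+(1-\lambda_t)J$, with $\lambda_t=\beta$ in slow rounds and $\lambda_t=0$ in fast rounds. Let $\theta=(-1,1)$, so that $W_t\theta=\lambda_t\theta$.

**The intended trajectory.** For real $t$, define

$$S(t)=M\zeta\big(1-\cos(2\pi t/P)\big).$$

Choose $M\in[\tau/8,\tau/7]$ so that $S(t)\ne\zeta$ at all integers. This excludes finitely many values, and $M\ge4$. Let $\iota_t=1$ if round $t$ is slow or $S(t)<\zeta$, and let $\iota_t=0$ otherwise. Put

$$\mu=\frac1{2P}\sum_{t=1}^P\iota_t,\qquad w_t=\frac1T\sum_{k=1}^{t-1}\Big(\frac{\iota_k}2-\mu\Big).$$

The sequence $w_t$ has period $P$, and $|w_t|\le h/2$. We will prove the following.

> **Claim.** Node 2 always chooses $e_1$. Node 1 chooses $e_2$ when $\iota_t=1$, and $e_1$ otherwise.

**The objectives.** Let $q(s)=S(Ts+1)-aS(Ts)$ and $q_t=q(s_t)=S(t)-aS(t-1)$. Since $\alpha\le1/P$ and $M/P\le h$,

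$$|q|\le C\zeta h,\qquad|q'|\le C\zeta,\qquad|q''|\le C\zeta/h.\tag{9}$$

Let $\chi$ be the odd function whose derivative equals $1$ on $[0,h]$, falls linearly to $0$ on $[h,2h]$, and then vanishes. Thus $|\chi|\le2h$, $|\chi'|\le1$ and $|\chi''|\le1/h$ almost everywhere. Let $F_i=F_{Q_i}$, where $Q_i$ is given by (4) with

$$\eta=\frac{M\zeta}{16P},\qquad\varphi_i=\frac{(h-s)_+^2-h^2}{32}+q(s)\chi(z_2-\mu s)+\theta_i\zeta z_2.$$

By (8), $\zeta h/512\le\eta\le\zeta$. The first term of $\varphi_i$ and its partial derivatives up to order two are at most $1/16$ in absolute value. By (9), those of the other terms are at most $C\zeta$. Lemma 4 therefore applies for small $\zeta$.

We prove the claim by induction. If it holds before iteration $t$, then node $i$ has

$$z_2=\mu s_t+w_t-\theta_i\nu_t,\qquad\text{where }\ \nu_1=0,\quad\nu_{k+1}=\lambda_k\nu_k+\frac{\iota_k}{2T}.$$

We have $0\le\nu_t\le\min\{t,\tau\}/(2T)\le h^2/2$. So both nodes lie in the region $|z_2-\mu s|\le h$, where $\chi$ is the identity.

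**Comparing $e_1$ with $e_2$.** At node $i$'s iterate, $\partial_1F_i-\partial_2F_i=q_t+\theta_i\zeta$. Hence

$$\frac1\alpha\langle d_i^{(t)},e_1-e_2\rangle=S(t)+\theta_i\zeta B_t,\qquad B_0=0,\quad B_t=1+a\lambda_tB_{t-1}.$$

This is always positive at node 2. In a fast round $B_t=1$, so node 1 prefers $e_2$ exactly when $S(t)<\zeta$. In a slow round $t=jP+k$, inequality (1) gives

$$B_t\ge\frac k{1+2k\delta}\ge\frac{\min\{k,\tau\}}3,\qquad\text{while}\qquad\frac{S(t)}\zeta\le\min\Big\{hk,\frac{2\tau}7\Big\}.$$

For $h<1/3$, node 1 therefore strictly prefers $e_2$. All these preferences agree with the claim.

**Comparing $e_1$ with $e_y$.** At node $i$'s iterate,

$$\partial_yF_i-\partial_1F_i=Q_i+\partial_1Q_i=f_t+\theta_i\tilde f_t,$$

where, with $p_t=q'(s_t)w_t-\mu q_t$,

$$f_t=\eta+\frac{(h-s_t)_+^2-h^2}{32}-\frac{(h-s_t)_+}{16}+p_t+q_tw_t-\zeta\nu_t,$$

$$\tilde f_t=\zeta(\mu s_t+w_t)-\big(q_t+q'(s_t)\big)\nu_t.$$

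For small $h$, we have $|q_tw_t|\le C\zeta h^2\le\eta$. Also $0\le\mu s_t+w_t\le t/T$. Therefore

$$f_t\le2\eta+p_t-\frac{(h-s_t)_+}{16},\qquad|\tilde f_t|\le\frac{C\zeta t}T.\tag{10}$$

The sequence $p_t$ has period $P$, and $|p_t|\le C\zeta h$. We show that its mean is negative. By (9) and Taylor's theorem,

$$\Big|T(q_{t+1}w_{t+1}-q_tw_t)-p_t-\frac{\iota_tq_t}2\Big|\le\frac{C\zeta}T.\tag{11}$$

During the slow half of a period, $S$ rises by $2M\zeta$. The fast rounds with $\iota_t=1$ form a final segment of the period, over which $S$ falls by at most $\zeta+2\pi M\zeta/P\le2\zeta$. Since $q_t\ge S(t)-S(t-1)$, it follows that

$$\sum_{t=1}^P\iota_tq_t\ge2M\zeta-2\zeta\ge M\zeta.$$

The first term in (11) sums to zero over a period. For small $h$, we obtain

$$\sum_{t=1}^Pp_t\le-\frac{M\zeta}2+C\zeta h\le-\frac{M\zeta}4=-4\eta P.$$

Consequently, any $j$ consecutive terms of $p_t+4\eta$ sum to at most $C\zeta h\min\{j,P\}$.

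Put $\xi_k=p_k+4\eta-(h-s_k)_+/16$, so that $f_k\le-2\eta+\xi_k$ for $k\le t$. Every sum of consecutive $\xi_k$ is at most $C\zeta hP$. Moreover,

$$\sum_{k=1}^t(h-s_k)_+\ge\frac h2\min\{t,P\},$$

so $\sum_{k=1}^t\xi_k\le0$ once $\zeta$ is small. Summation by parts gives

$$\sum_{k=1}^ta^{t-k}\xi_k=a^{t-1}\sum_{k=1}^t\xi_k+\alpha\sum_{j=2}^ta^{t-j}\sum_{k=j}^t\xi_k\le C\zeta h\,\alpha P\,N_t.$$

The terms $\theta_i\tilde f_k$ contract by a factor of at most $\beta$ in every round. By (10), they contribute at most $C\zeta\tau t/T$ to $\langle d_i^{(t)},e_y-e_1\rangle/\alpha$. By (1), $t/T\le(1/T+\alpha)N_t$. Combining these estimates with (8) and $\alpha P\le c_1$ yields

$$\frac1\alpha\langle d_i^{(t)},e_y-e_1\rangle\le N_t\big(-2\eta+C\zeta h(c_1+h)\big).$$

This is negative for small $c_1$ and $h$, because $\eta\ge\zeta h/512$. So $e_1$ strictly beats $e_y$. Since $d_i^{(t)}\ge0$, it also beats $0$. The claim follows.

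**The final value.** The terms $\theta_i\zeta z_2$ cancel in $F$. At each output and at their average, $s=1$ and $y=0$, so

$$F\le(1-\eta)(1-1/e)+Ch^2.$$

Since $F(x^*)=1$, the gap is at least $\zeta h/1024-Ch^2\ge\zeta h/2048$ for small $h$. Finally, $h\ge1/\sqrt{T\delta}$ by (8). ∎

### A.9 Proof of Theorem 5

**The networks.** Let $n$ be a multiple of $3$. Let $V_1$ be the first third of the nodes and $V_2$ the last third. In both networks below, information from $V_1$ needs $\Delta=n/3+1$ rounds to reach $V_2$.

For the directed network, take $n=3\lfloor1/(12\delta)\rfloor\ge6$. The nonzero off-diagonal entries are

$$W_{i+1,i}=\frac{i(n-i)}{n^2},\qquad W_{ij}=\frac1{n^2}\quad(i<j).$$

Row $i$ and column $i$ have the same off-diagonal sum, namely $(i(n-i)+i-1)/n^2\le1/2$. Fill in the diagonal to make $W$ doubly stochastic. Then $2W-I$ is also nonnegative and doubly stochastic, so its norm is at most $1$. For $\xi\perp\mathbf 1$, this gives

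$$\|W\xi\|^2\le\xi^\top W\xi=\|\xi\|^2-\frac12\sum_{i,j}W_{ij}(\xi_i-\xi_j)^2\le\Big(1-\frac1{2n}\Big)\|\xi\|^2.$$

The spectral gap is thus at least $1/(4n)\ge\delta$, and $\Delta\ge1/(12\delta)$.

For the symmetric network, take $n=3\lfloor1/(3\sqrt\delta)\rfloor$ and $W=I-\Lambda/4$, where $\Lambda$ is the Laplacian of the path. The spectral gap is $\sin^2(\pi/(2n))\ge n^{-2}\ge\delta$, and $\Delta\ge1/(3\sqrt\delta)$.

**The instance.** Let $m=2\lfloor T/\Delta\rfloor+2$ and $\gamma=1/m$. Use coordinates $(z_0,z_1,\dots,z_m,y)$ in the unit cube, and let

$$\mathcal C=\Big\{(z,y)\ge0:\ z_0+y\le1,\ \ \sum_{k=1}^mz_k+y\le1\Big\}.$$

The oracle returns the first maximizer in the following list of all vertices:

$$0,\ e_0,\ e_1,\ e_0+e_1,\ \dots,\ e_m,\ e_0+e_m,\ e_y.$$

Nodes in $V_1$ *own* the odd indices in $\{1,\dots,m\}$, and nodes in $V_2$ own the even ones. If node $i$ owns $k$, let $\phi_{ik}(z)=\int_0^z(\gamma-\xi)_+\,d\xi$. Otherwise let $\phi_{ik}(z)=\gamma z$. Set

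$$\Psi_i(z)=(1-\gamma)z_0+\sum_{k=1}^m\phi_{ik}(z_k),\qquad F_i=1-(1-y)e^{-\Psi_i(z)}.$$

The gradient of $\Psi_i$ is nonnegative, nonincreasing, $1$-Lipschitz and of norm at most $1$. Lemma 4(a) applies with $G_Q=1$ and $L_Q=2$, so the instance is normalized and $F(x^*)=1$.

**Progress is slow.** For $1\le j\le m$, define the subspace

$$U_j=\{c:\ c_0=(1-\gamma)c_y,\ \ c_k=\gamma c_y\text{ for all }j\le k\le m\}.$$

Call a node *$j$-confined* if its gradients lie in $U_j$ and its points have $y=0$ and $z_k=0$ for all $k>j$. Initially all nodes are $1$-confined. For $j<m$, a $j$-confined node is also $(j+1)$-confined.

For a direction in $U_j$, every vertex listed after $e_0+e_j$ ties with $e_j$ or with $e_0+e_j$. Oracle calls therefore preserve $j$-confinement. At $y=0$, we have $\nabla F_i=e^{-\Psi_i}(\nabla\Psi_i,1)$. Gradient evaluations therefore preserve $j$-confinement too, unless the node owns $j$.

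Let $t_j$ be the number of rounds completed when some node first ceases to be $j$-confined, with $t_j=\infty$ if none does. Take $j$ odd. A node outside $V_1$ can lose $j$-confinement only by hearing a node that has already lost it. Hence all nodes in $V_2$ remain $j$-confined until round $t_j+\Delta$. The first node to lose $(j+1)$-confinement must own $j+1$, so it lies in $V_2$. Thus $t_{j+1}\ge t_j+\Delta$.

The $t_j$ are nondecreasing, so $t_m\ge m\Delta/2>T$. Every output, and their average, therefore has $y=0$.

**The final value.** Take a point of $\mathcal C$ with $y=0$. Let $s_{\rm odd}$ and $s_{\rm even}$ be the sums of $z_k$ over odd and even $k\ge1$, so that $s_{\rm odd}+s_{\rm even}\le1$. A node's owned coordinates contribute at most $\frac m2\cdot\frac{\gamma^2}2=\frac\gamma4$ to $\Psi_i$. Thus

$$\Psi_i\le1-\tfrac34\gamma+\gamma s_{\rm even}\ \ \text{on }V_1,\qquad\Psi_i\le1-\tfrac34\gamma+\gamma s_{\rm odd}\ \ \text{on }V_2,$$

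and $\Psi_i\le1$ at the other nodes. The mean of the $\Psi_i$ is at most $1-\gamma/6$. Jensen's inequality gives $F\le1-e^{-1+\gamma/6}$, and hence

$$\operatorname{gap}\ge\frac1{6em}\ge\frac1{33(1+T/\Delta)}.$$

Substituting the two lower bounds on $\Delta$ completes the proof. ∎
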